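# A SHORT CONVERGENCE PROOF FOR THE INFEASIBLE BUNDLE METHOD IN NONSMOOTH CONVEX OPTIMIZATION UNDER THE SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Sagastizábal and Solodov for their infeasible proximal bundle method, bundle compression included. We assume the Slater condition and their conditions on the proximal parameters. The proof rests on one consequence of convexity, which converts an approximate subgradient of the improvement function into an estimate containing a free penalty parameter. The same estimate removes a hypothesis on the iterates. If a solution exists, infinitely many serious steps are made, and the proximal parameters at those steps are bounded away from zero and have nonsummable reciprocals, then the serious iterates converge to a solution.

**Key words.** bundle methods, improvement function, exact penalty, nonsmooth convex optimization.

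**AMS subject classifications.** 90C25, 90C30, 65K05

## 1. Introduction and motivation.

The subject of this note is the convex program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\le 0, \tag{1.1}$$

with $f,c:\mathbb R^n\to\mathbb R$ convex. The Slater condition is in force throughout, and we fix a point $z$ with $c(z)<0$. At each trial point, an oracle returns the value and an arbitrary subgradient of each function.

Sagastizábal and Solodov [13] solve (1.1) by taking proximal bundle steps on the *improvement function*

$$h_x(y):=\max\{f(y)-f(x),\,c(y)\}, \tag{1.2}$$

where $x$ is the latest serious iterate and may be infeasible. Their main result has two parts.

The first part [13, Thm. 4.4] concerns a solvable problem and an infinite, bounded sequence $\{x^k\}$ of serious iterates. Some accumulation point is a solution if the reciprocals of the proximal parameters at serious steps are not summable. Every accumulation point is a solution if those parameters are bounded. In either case the whole sequence converges, provided the parameters are also bounded away from zero and the optimal value $\bar f$ satisfies

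$$\bar f\le f(x^k)+\max\{c(x^k),0\}\quad\text{for all large }k. \tag{1.3}$$

The second part [13, Thm. 4.5] concerns a run that ends in infinitely many null steps, with nondecreasing and bounded proximal parameters. The last serious iterate is then a solution.

The proof in [13] quotes a characterization of solutions in terms of $h_x$ from [6], and proves feasibility of accumulation points by a separate argument. For null steps, it identifies the limit of the trial points as a proximal point of $h_x$.

We prove both parts without these three ingredients and without (1.3). The idea is to test the subgradient inequality for $h_x$ at $x+(y-x)/\rho$ instead of at $y$. This brings in a penalty parameter $\rho\ge1$ that the analysis is free to choose. Letting $\rho\to\infty$ shows that limit points are feasible and optimal. Fixing one large $\rho$ controls the distance to each solution.

Improvement functions containing a penalty or steering parameter are well known; see Polak and He [11], Kiwiel [8], Apkarian, Noll and Rondepierre [2], and van Ackooij and Sagastizábal [1]. In those works the parameter belongs to the algorithm, whereas here it occurs only in the proof. The closest successors of [13] are [8, 1], which also treat inexact oracles. We know of no shorter proof of the theorems of [13], although we have not made a line-by-line comparison with those two more general analyses.

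Our other tools are borrowed, and we reprove them in the form needed. The penalty bound from a Slater point goes back to Zangwill [14]. The conditions on the model and the distance estimate with summable errors are in the tradition of [6, 3], and the telescoping argument at serious steps is that of [13]. The two null-step estimates come from the unconstrained theory [6, 3, 7, 10]. Following the nominal decrease along null steps is also the basis of the rate analyses [5, 4]; see [9] for a recent related treatment. Our contribution is Lemma 2.1 and the shorter proof built on it.

Section 2 contains the facts about (1.1) that do not involve the algorithm. Section 3 describes the method and its models. Section 4 proves convergence, and Section 5 compares the argument with the original.

We write $t^+:=\max\{t,0\}$, $c^+(x):=(c(x))^+$, $D:=\{x\mid c(x)\le0\}$ and $\bar f:=\inf_D f$. Thus $h_x(x)=c^+(x)$. The inclusion $g\in\partial_\varepsilon h(x)$ means that $h(y)\ge h(x)+\langle g,y-x\rangle-\varepsilon$ for all $y$. We use three textbook facts about a convex function $\psi:\mathbb R^n\to\mathbb R$ [12, Cor. 10.1.1, Thms. 24.7 and 23.8]:

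- it is continuous;
- its subgradients are bounded on bounded sets;
- for $\mu>0$, the unique minimizer $y$ of $\psi+\frac\mu2\|\cdot-x\|^2$ satisfies $\mu(x-y)\in\partial\psi(y)$.

## 2. Preliminaries.

### 2.1. The improvement function.

The following inequality is the basis of the proof.

**LEMMA 2.1.** *If $g\in\partial_\varepsilon h_x(x)$, then for all $y\in\mathbb R^n$ and all $\rho\ge1$,*

$$\langle g,y-x\rangle\le\rho\varepsilon+\max\{f(y)-f(x)-\rho c^+(x),\ c(y)\}. \tag{2.1}$$

*Proof.* Let $u:=x+(y-x)/\rho$. The $\varepsilon$-subgradient inequality at $u$, multiplied by $\rho$, reads

$$\langle g,y-x\rangle\le\rho\varepsilon+\rho h_x(u)-\rho c^+(x).$$

By convexity, $\rho(f(u)-f(x))\le f(y)-f(x)$ and $\rho c(u)\le c(y)+(\rho-1)c(x)\le c(y)+\rho c^+(x)$. Inserting these two bounds into $\rho h_x(u)$ gives (2.1). □

**COROLLARY 2.2.** *Let $g^j\in\partial_{\varepsilon_j}h_{u^j}(u^j)$, where $u^j\to\bar x$, $g^j\to0$ and $\varepsilon_j\to0$. Under the Slater condition, $\bar x$ solves* (1.1).

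*Proof.* Fix $\rho\ge1$ and $y$ with $c(y)<0$, and pass to the limit in (2.1). The limiting maximum is nonnegative and its second entry is negative, so

$$f(\bar x)+\rho c^+(\bar x)\le f(y).$$

Taking $y=z$ and $\rho\to\infty$ gives $\bar x\in D$. The inequality $f(\bar x)\le f(y)$ extends to every $y\in D$, because $y$ is the limit of the strictly feasible points $(1-t)y+tz$ as $t\downarrow0$. □

### 2.2. Two consequences of the Slater condition.

**LEMMA 2.3.**

(i) *If $D$ is bounded, then so is $\{x\mid c^+(x)\le r\}$ for every $r\ge0$.*

(ii) *If $\bar f$ is finite and $\bar\rho:=1+(f(z)-\bar f)/|c(z)|$, then $\bar f\le f(x)+\bar\rho\,c^+(x)$ for all $x$.*

*Proof.* Given $x$, put $s:=c^+(x)/|c(z)|$ and $w:=(x+sz)/(1+s)$. Then $(1+s)c(w)\le c(x)+sc(z)\le0$, so $w\in D$. Item (i) follows from $x=w+s(w-z)$. Item (ii) follows from $(1+s)\bar f\le(1+s)f(w)\le f(x)+sf(z)$. □

## 3. Defining the algorithm.

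Iterations are indexed by $\ell$. The current serious iterate, or *center*, is $x^k$ with $k=k(\ell)$, and we abbreviate $h_k:=h_{x^k}$.

### 3.1. Bundle information.

Each element of the bundle supplies an affine function, called a *cut*. The *model* $\psi_\ell$ is the maximum of the cuts present at iteration $\ell$.

An *oracle element* records the values of $f$ and $c$ at a trial point $y^i$, together with $g_f^i\in\partial f(y^i)$ and $g_c^i\in\partial c(y^i)$. Its cut for the center $x^k$ is

$$b_i^k(y):=\begin{cases}f(y^i)-f(x^k)+\langle g_f^i,y-y^i\rangle&\text{if }f(y^i)-f(x^k)\ge c(y^i),\\ c(y^i)+\langle g_c^i,y-y^i\rangle&\text{otherwise.}\end{cases}$$

By the subgradient inequality and the choice of branch,

$$b_i^k\le h_k\quad\text{and}\quad b_i^k(y^i)=h_k(y^i). \tag{3.1}$$

An *aggregate element* is an affine function inserted when the bundle is compressed. It serves as its own cut.

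### 3.2. Adjusting the model when the center moves.

When $x^{k+1}$ replaces $x^k$, each oracle cut $b_i^k$ becomes $b_i^{k+1}$, and each aggregate cut is lowered by the constant $\sigma_k:=(f(x^{k+1})-f(x^k))^+$. Neither entry of the maximum in (1.2) falls by more than $\sigma_k$, so

$$h_k-\sigma_k\le h_{k+1}. \tag{3.2}$$

In [13], a cut $a$ is represented by its slope and its error $c^+(x^k)-a(x^k)$. In those variables, the rules above are formulas (3.3)–(3.6) of that paper. The method below is therefore [13, Alg. 3.1] in different notation.

### 3.3. The method.

**ALGORITHM 3.1** (Sagastizábal and Solodov).

**Step 0.** Fix $m\in(0,1)$, $tol\ge0$, an integer $N\ge2$ and $x^0=y^0\in\mathbb R^n$. The bundle consists of the oracle element at $y^0$. Put $k=0$ and $\ell=1$.

**Step 1.** Pick $\mu_\ell>0$, let $y^\ell$ minimize $\psi_\ell+\frac{\mu_\ell}2\|\cdot-x^k\|^2$, and call the oracle at $y^\ell$. Define

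$$\hat g^\ell:=\mu_\ell(x^k-y^\ell),\qquad a_\ell(y):=\psi_\ell(y^\ell)+\langle\hat g^\ell,y-y^\ell\rangle,$$

$$\delta_\ell:=c^+(x^k)-\psi_\ell(y^\ell)-\tfrac{\mu_\ell}2\|y^\ell-x^k\|^2.$$

**Step 2.** Terminate when $\delta_\ell\le tol$.

**Step 3.** The step is *serious* if $h_k(y^\ell)\le c^+(x^k)-m\delta_\ell$, and *null* otherwise.

**Step 4.** If the bundle has $N$ elements, discard two or more and insert $a_\ell$ as an aggregate element. In every case, add the oracle element at $y^\ell$.

**Step 5.** If the step is serious, put $x^{k+1}:=y^\ell$, adjust the cuts as in Section 3.2, and increase $k$ by one. In every case, increase $\ell$ by one and return to Step 1.

At each iteration we have the identity

$$a_\ell(y)+\tfrac{\mu_\ell}2\|y-x^k\|^2=c^+(x^k)-\delta_\ell+\tfrac{\mu_\ell}2\|y-y^\ell\|^2,\qquad y\in\mathbb R^n. \tag{3.3}$$

Indeed, the two sides are quadratics with the same Hessian, and at $y^\ell$ they have the same value and zero gradient.

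**LEMMA 3.1.** *At every iteration of Algorithm 3.1:*

(i) *$a_\ell\le\psi_\ell\le h_k$, and if the step is null, then $\psi_{\ell+1}\ge\max\{a_\ell,b_\ell^k\}$;*

(ii) *$\|\hat g^\ell\|^2\le2\mu_\ell\delta_\ell$ (so $\delta_\ell\ge0$), and $\hat g^\ell\in\partial_{\delta_\ell}h_k(x^k)$.*

*Proof.* (i) Since $\hat g^\ell\in\partial\psi_\ell(y^\ell)$, we have $a_\ell\le\psi_\ell$. Oracle cuts lie below $h_k$ by (3.1). Aggregate cuts do so by induction: they lie below the model when created, and (3.2) preserves the bound when the center moves. Hence $\psi_\ell\le h_k$. After a null step, the cuts include $b_\ell^k$ and either $a_\ell$ or all the cuts of $\psi_\ell$, which gives the last claim.

(ii) By (3.3) at $y=x^k$ and by (i),

$$c^+(x^k)-\delta_\ell+\frac{\|\hat g^\ell\|^2}{2\mu_\ell}=a_\ell(x^k)\le h_k(x^k)=c^+(x^k).$$

This proves the inequality. It also shows that $a_\ell$, a minorant of $h_k$ with slope $\hat g^\ell$, is within $\delta_\ell$ of $h_k$ at $x^k$. This proves the inclusion. □

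If $\delta_\ell=0$, then $\hat g^\ell=0$, and Corollary 2.2 with constant sequences shows that $x^k$ solves (1.1).

## 4. Convergence results.

It remains to study a run with $tol=0$ that never terminates. We begin with the case of infinitely many serious steps. Let $\ell_k$ be the iteration at which the center moves from $x^k$ to $x^{k+1}$.

**PROPOSITION 4.1.** *If $\bar f$ is finite and there are infinitely many serious steps, then $\{c^+(x^k)\}$ is nonincreasing and $\sum_k\delta_{\ell_k}<\infty$.*

*Proof.* The test in Step 3 says that

$$m\delta_{\ell_k}\le c^+(x^k)-c(x^{k+1})\quad\text{and}\quad m\delta_{\ell_k}\le c^+(x^k)+f(x^k)-f(x^{k+1}).$$

By the first inequality, $c^+(x^k)$ is nonincreasing. If it never vanishes, the first inequality telescopes, with $c(x^k)>0$. Otherwise it vanishes from some index on, and from there the second inequality telescopes, with $f(x^k)\ge\bar f$. □

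**PROPOSITION 4.2.** *Let* (1.1) *have a solution and satisfy the Slater condition, and let there be infinitely many serious steps. Then $\{x^k\}$ is bounded if $D$ is bounded, or if $\hat\mu:=\inf_k\mu_{\ell_k}>0$. In the latter case, with $\bar\rho$ as in Lemma 2.3, every solution $\bar x$ satisfies*

$$\|x^j-\bar x\|^2\le\|x^k-\bar x\|^2+\frac{2(\bar\rho+1)}{\hat\mu}\sum_{i\ge k}\delta_{\ell_i}\qquad\text{for all }j\ge k\ge 0. \tag{4.1}$$

*Proof.* For bounded $D$, apply Lemma 2.3(i) with $r=c^+(x^0)$, using Proposition 4.1.

Now let $\hat\mu>0$ and $\ell=\ell_k$. By Lemma 3.1(ii), we may apply (2.1) with $x=x^k$, $g=\hat g^\ell$, $\varepsilon=\delta_\ell$, $y=\bar x$ and $\rho=\bar\rho$. The maximum is nonpositive by Lemma 2.3(ii), so $\langle\hat g^\ell,\bar x-x^k\rangle\le\bar\rho\delta_\ell$. Since $x^{k+1}=x^k-\hat g^\ell/\mu_\ell$,

$$\|x^{k+1}-\bar x\|^2-\|x^k-\bar x\|^2=\frac2{\mu_\ell}\langle\hat g^\ell,\bar x-x^k\rangle+\frac{\|\hat g^\ell\|^2}{\mu_\ell^2}\le\frac{2(\bar\rho+1)}{\hat\mu}\,\delta_\ell.$$

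Summing gives (4.1), and (4.1) with $k=0$ gives boundedness. □

The next theorem, together with Proposition 4.2, contains every assertion of [13, Thm. 4.4].

**THEOREM 4.3.** *Let* (1.1) *have a solution and satisfy the Slater condition, and let Algorithm 3.1 make infinitely many serious steps.*

(i) *If $\sum_k1/\mu_{\ell_k}=\infty$ and $\{x^k\}$ is bounded, then some accumulation point of $\{x^k\}$ solves* (1.1).

(ii) *If $\sup_k\mu_{\ell_k}<\infty$, then every accumulation point of $\{x^k\}$ solves* (1.1).

(iii) *If $\inf_k\mu_{\ell_k}>0$ and $\sum_k1/\mu_{\ell_k}=\infty$, then $\{x^k\}$ converges to a solution of* (1.1). *The second condition holds, in particular, if $\sup_k\mu_{\ell_k}<\infty$.*

*Proof.* By Lemma 3.1(ii) and Proposition 4.1,

$$\hat g^{\ell_k}\in\partial_{\delta_{\ell_k}}h_k(x^k),\qquad\delta_{\ell_k}\to0,\qquad\sum_k\|\hat g^{\ell_k}\|^2/\mu_{\ell_k}<\infty.$$

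In case (i), $\hat g^{\ell_k}\to0$ along a subsequence, which we refine so that $x^k$ converges. In case (ii), $\hat g^{\ell_k}\to0$ along the whole sequence. Corollary 2.2 gives both conclusions.

In case (iii), Proposition 4.2 and item (i) provide a solution $\bar x$ that is an accumulation point. For this $\bar x$, a suitable choice of $k$ makes the right-hand side of (4.1) arbitrarily small. Hence $x^j\to\bar x$. □

Condition (1.3), which item (iii) does not need, can fail even for linear problems. Take $n=1$, $f(x)=-2x$, $c(x)=x$ and $x^0>0$. The test in Step 3 forces $x^{k+1}\ge x^k/2>0$. Thus $f(x^k)+c^+(x^k)=-x^k<0=\bar f$ for all $k$.

We turn to the case of finitely many serious steps, which is [13, Thm. 4.5]. Existence of a solution is not assumed here.

**THEOREM 4.4.** *Let* (1.1) *satisfy the Slater condition. Suppose that, for all $\ell$ from some index $p$ on, step $\ell$ is null and $\mu_\ell\le\mu_{\ell+1}\le\bar\mu<\infty$. Then the last center $x^k$ solves* (1.1).

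*Proof.* Let $\ell\ge p$ and $d_\ell:=\|y^{\ell+1}-y^\ell\|$. By the definition of $\delta_{\ell+1}$, Lemma 3.1(i) and $\mu_{\ell+1}\ge\mu_\ell$,

$$c^+(x^k)-\delta_{\ell+1}\ge\max\{a_\ell(y^{\ell+1}),\,b_\ell^k(y^{\ell+1})\}+\tfrac{\mu_\ell}2\|y^{\ell+1}-x^k\|^2. \tag{4.2}$$

The first entry of the maximum and (3.3) give

$$\delta_{\ell+1}\le\delta_\ell-\tfrac{\mu_p}2d_\ell^2. \tag{4.3}$$

So $\delta_\ell$ decreases to some $\bar\delta\ge0$, and $d_\ell\to0$.

By Lemma 3.1(ii), $\|y^\ell-x^k\|^2\le2\delta_\ell/\mu_\ell\le2\delta_p/\mu_p$. The slope of $b_\ell^k$ is a subgradient of $f$ or $c$ at $y^\ell$, so its norm is at most a constant $L$. Since the step is null, (3.1) yields

$$b_\ell^k(y^{\ell+1})\ge h_k(y^\ell)-Ld_\ell>c^+(x^k)-m\delta_\ell-Ld_\ell.$$

The second entry in (4.2) now gives

$$\delta_{\ell+1}\le m\delta_\ell+Ld_\ell. \tag{4.4}$$

In the limit, $\bar\delta\le m\bar\delta$, so $\bar\delta=0$. Then $\|\hat g^\ell\|^2\le2\bar\mu\delta_\ell\to0$. Since $\hat g^\ell\in\partial_{\delta_\ell}h_k(x^k)$, Corollary 2.2 shows that $x^k$ solves (1.1). □

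## 5. Concluding remarks.

The proof uses no result of [13] and no convergence theorem for bundle or proximal methods. It is simpler than the original in the following respects:

- Corollary 2.2 gives feasibility and optimality together, and it serves for termination, serious steps and null steps alike. It replaces the quoted characterization [13, Thm. 2.1] and the separate local-minimum argument for feasibility. No Lagrange multipliers or formula for $\partial h_x$ are needed.
- The two scalar inequalities (4.3) and (4.4) settle the null steps. There are no accumulation points of trial points, limits of model values or exact proximal points to identify. There is also no two-cut subproblem to analyze, as there is in the quantitative arguments of [5, 4].
- Treating cuts as affine functions reduces the error updates and case distinctions of [13, Lemmas 3.1 and 3.2] to (3.1) and (3.2).
- Condition (1.3) says that $\rho=1$ suffices in (2.1) along the iterates. Since Lemma 2.1 allows any $\rho\ge1$, the Slater condition makes that hypothesis unnecessary.
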